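# A Short Proof of the Identifiability of Causal Graphs using Functional Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does a model class that separates cause from effect for two variables also determine a causal graph on many variables? Peters, Mooij, Janzing and Schölkopf proved this for Identifiable Functional Model Classes (IFMOCs), using four cases, an auxiliary graph and a d-separation argument. We give a shorter proof of their theorem. Take a sink of one candidate graph, and cut a topological order of the other at a suitable node. Conditioning on the initial segment reduces both models to the same pair of variables, which shows that the two graphs share this sink and its parents. The only probabilistic tool is Fubini's theorem. We need neither d-separation nor the global Markov property, and we assume neither faithfulness nor a strictly positive density.

## 1 Introduction

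Conditional independences determine a causal graph at best up to Markov equivalence [Spirtes et al., 2001]. In particular, they do not separate $X\to Y$ from $Y\to X$. Restrictions on the functions that generate the data can break this symmetry. Examples are linear non-Gaussian models [Shimizu et al., 2006], additive noise models [Hoyer et al., 2009] and post-nonlinear models [Zhang and Hyvärinen, 2009].

Peters et al. [2011, Theorem 2] showed how to pass from two variables to any number. If the bivariate models obtained by conditioning are identifiable, then so is the whole graph. Peters et al. [2014, Proposition 29] later isolated the graphical part of the argument, keeping its case analysis, which also appears in Peters and Bühlmann [2014]. Analogous statements have since been obtained for location-scale models [Strobl and Lasko, 2022, Xia et al., 2026] and conditionally parametric models [Bodik and Chavez-Demoulin, 2023].

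We keep three ideas of Peters et al. [2011]: deleting common sinks, selecting a node that is "youngest" in the second graph, and conditioning until only two variables remain. Our contribution is a choice of node and conditioning set that treats the two graphs symmetrically and makes the d-separation argument unnecessary.

Related devices occur elsewhere. Conditioning on all predecessors in an order is classical [Pearl, 1988], and Chickering [1995] compares equivalent DAGs through an extremal choice in a topological order. For a class of count models, Gao et al. [2026] characterize sinks by choosing a youngest child and discarding its descendants.

Section 2 states the theorem and Section 3 proves it. Section 4 compares the argument with the earlier one.

## 2 Identifiability Result

We consider finitely many real random variables $(X_i)_{i\in\mathbf V}$.

**Problem** *Two functional models induce the same joint distribution. When must their graphs coincide?*

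### 2.1 Directed Acyclic Graphs

In a directed acyclic graph (DAG) $\mathcal G$ on $\mathbf V$, we write $\mathbf{PA}_i$, $\mathbf{CH}_i$ and $\mathbf{ND}_i$ for the parents, children and non-descendants of $i$, with $i\notin\mathbf{ND}_i$. Primed symbols refer to a second DAG $\mathcal G'$. A *sink* is a node without children. A *topological order* lists the nodes so that each comes before its children. Every nonempty DAG has both.

**Definition 1 (Terminal Node)** *A node $i\in\mathbf U\subseteq\mathbf V$ is* terminal in $\mathbf U$ for $\mathcal G$ *if $\mathbf U$ contains all its parents and none of its descendants:*
$$\mathbf{PA}_i\subseteq\mathbf U\setminus\{i\}\subseteq\mathbf{ND}_i .$$

**Notation:** The joint distribution has a density with respect to Lebesgue or counting measure. Its marginals are denoted by $p_{\mathbf S}$, with $p_\emptyset=1$. For $p_{\mathbf S}(x_{\mathbf S})>0$, conditional distributions given $X_{\mathbf S}=x_{\mathbf S}$ are defined by ratios of densities. All functions are measurable.

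### 2.2 Identifiability using Functional Models

The notions in this section are due to Peters et al. [2011]. We add the words "admissible" and "witness" for brevity.

**Definition 2 (Functional Model)** *A* functional model *with DAG $\mathcal G$ is a system of equations $X_i=f_i(X_{\mathbf{PA}_i},N_i)$, $i\in\mathbf V$, with jointly independent noise variables $N_i$.*

Fix a class $\mathcal F$ of functions, and let $\mathcal F_{|2}$ consist of its members with two arguments. We say that a pair $(X,Y)$ *admits a model from $X$ to $Y$* if it has the same distribution as $(X,g(X,N))$ for some $g\in\mathcal F_{|2}$ and some $N\perp\!\!\!\perp X$.

**Definition 3 (Bivariate Identifiable Set)** *A set $\mathcal B$ of triples $(f,\mathbb P^X,\mathbb P^N)$ with $f\in\mathcal F_{|2}$ is* bivariate identifiable in $\mathcal F$ *if each of its triples has the following property. For $N\perp\!\!\!\perp X$ and $Y=f(X,N)$, the variables $X$ and $Y$ are dependent and admit no model from $Y$ to $X$.*

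**Definition 4 (IFMOC)** *Let $\mathcal B$ be bivariate identifiable in $\mathcal F$. A functional model is* admissible *if every edge $j\to i$ meets two requirements. First,*
$$f_i(x_{\mathbf{PA}_i\setminus\{j\}},\cdot,\cdot)\in\mathcal F_{|2}\qquad\text{for all }x_{\mathbf{PA}_i\setminus\{j\}},\tag{1}$$
*where the free arguments are those of $X_j$ and $N_i$. Second, for every $\mathbf S$ with $\mathbf{PA}_i\setminus\{j\}\subseteq\mathbf S\subseteq\mathbf{ND}_i\setminus\{j\}$ there is a* witness, *that is, a value $x_{\mathbf S}$ with $p_{\mathbf S}(x_{\mathbf S})>0$ and*
$$\big(f_i(x_{\mathbf{PA}_i\setminus\{j\}},\cdot,\cdot),\ \mathbb P^{X_j\mid X_{\mathbf S}=x_{\mathbf S}},\ \mathbb P^{N_i}\big)\in\mathcal B.\tag{2}$$
*A $(\mathcal B,\mathcal F)$-IFMOC is a set of admissible models with functions in $\mathcal F$.*

**Theorem 1 (Peters et al., 2011)** *Two admissible models that induce the same joint distribution have the same graph. In particular, within a $(\mathcal B,\mathcal F)$-IFMOC the distribution determines the graph.*

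### 2.3 Discussion of the Assumptions

Definition 4 evaluates a conditional distribution at a single value, so any proof needs a convention about null sets. Lemma 1 below shows that conditioning on $X_{\mathbf S}=x_{\mathbf S}$ amounts to inserting $x_{\mathbf S}$ into $f_i$, for almost every $x_{\mathbf S}$. We prove Theorem 1 under each of the following readings.

**Pointwise reading.** Densities and functions are taken in versions for which this substitution is valid whenever $p_{\mathbf S}(x_{\mathbf S})>0$. One witness then suffices. This is how Peters et al. [2011] use conditional distributions. It is automatic for discrete variables, and also for continuous densities and functions (Proposition 2 in the appendix).

**Almost-everywhere reading.** The versions are arbitrary, and the witnesses in (2) are required not to form a null set for $\mathbb P^{X_{\mathbf S}}$. No continuity is needed.

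Some such convention belongs to the theorem itself. Without one, edges can be created by altering a function on a null set (Example 1 in the appendix).

## 3 Proof

We use one lemma, a form of Fubini's theorem whose short proof is in the appendix. It corresponds to Lemmata 2 and 3 of Peters et al. [2011].

**Lemma 1** *In a functional model, let $i$ be terminal in $\mathbf U$, let $j\in\mathbf U\setminus\{i\}$, and put $\mathbf S=\mathbf U\setminus\{i,j\}$. For almost every $x_{\mathbf S}$, the distribution of $(X_j,X_i)$ given $X_{\mathbf S}=x_{\mathbf S}$ is that of*
$$\big(Y,\ f_i(x_{\mathbf{PA}_i\setminus\{j\}},Y,N_i)\big),\qquad Y\sim\mathbb P^{X_j\mid X_{\mathbf S}=x_{\mathbf S}},\quad Y\perp\!\!\!\perp N_i,\tag{3}$$
*where the argument $Y$ of $f_i$ is omitted if $j\notin\mathbf{PA}_i$.*

For an admissible model, we can read off three properties of the pair (3).

- **(A)** If $j\notin\mathbf{PA}_i$, the two variables are independent.
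- **(B)** If $j\in\mathbf{PA}_i$, they admit a model from $X_j$ to $X_i$, by (1).
- **(C)** If $j\in\mathbf{PA}_i$ and $x_{\mathbf S}$ is a witness, they are dependent and admit no model from $X_i$ to $X_j$, by (2).

The witness in (C) exists because terminality gives $\mathbf{PA}_i\setminus\{j\}\subseteq\mathbf S\subseteq\mathbf{ND}_i\setminus\{j\}$. When comparing two models, we may apply Lemma 1 to both at this witness. In the pointwise reading there are no exceptional values, and in the other reading we choose the witness outside the two null sets.

**Proof of Theorem 1.** Let $\mathcal G$ and $\mathcal G'$ be the two graphs. We use induction on $\#\mathbf V$, the case of one node being trivial.

Take a sink $i$ of $\mathcal G$ and a topological order of $\mathcal G'$. In this order, let
$$k:=\text{the last node of }\{i\}\cup\mathbf{PA}_i\cup\mathbf{CH}'_i,\qquad\mathbf U:=\{\text{nodes up to and including }k\}.$$
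Then
$$i\text{ is terminal in }\mathbf U\text{ for }\mathcal G,\qquad k\text{ is terminal in }\mathbf U\text{ for }\mathcal G'.\tag{4}$$
The first statement holds because $\mathbf U$ contains $i$ and $\mathbf{PA}_i$, and $i$ has no descendants in $\mathcal G$. The second holds because the order is topological for $\mathcal G'$.

1. *The node $i$ is a sink of $\mathcal G'$.* Suppose $k\in\mathbf{PA}_i$, and condition on a witness for this edge and $\mathbf S=\mathbf U\setminus\{i,k\}$. By (C) for $\mathcal G$, the variables $X_i$ and $X_k$ are dependent and admit no model from $X_i$ to $X_k$. By (A) or (B) for $\mathcal G'$ and its terminal node $k$, they are independent or do admit such a model. This is a contradiction, so $k\notin\mathbf{PA}_i$.

   The argument used only (4), which is symmetric in $(\mathcal G,i)$ and $(\mathcal G',k)$. Hence also $i\notin\mathbf{PA}'_k$, that is, $k\notin\mathbf{CH}'_i$. This leaves $k=i$. A node of $\mathbf{CH}'_i$ would come after $k$, so there is none.

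2. *The node $i$ has the same parents in both graphs.* By (4), $i$ is now terminal in $\mathbf U$ for both. Suppose $j$ is a parent of $i$ in only one of them, and condition on a witness for this edge and $\mathbf S=\mathbf U\setminus\{i,j\}$. Then $X_i$ and $X_j$ are dependent by (C) for that graph, and independent by (A) for the other. This is again a contradiction.

Delete the common sink $i$ and its equation from both models. The smaller models induce the same marginal distribution. They are admissible, since each instance of (1) or (2) for a smaller model is also one for the original model. By induction their graphs agree, and Steps 1 and 2 give $\mathcal G=\mathcal G'$. $\square$

## 4 Comparison with the Earlier Proof

Peters et al. [2011] divide the neighbours of a sink into five sets and treat four cases. The hardest case concerns a parent in $\mathcal G$ that is not adjacent to the sink in $\mathcal G'$. There they add edges to $\mathcal G'$, construct a d-separating set, and show by an argument on paths and colliders that this set can be enlarged. The global Markov property of functional models, which they quote, then yields a conditional independence.

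In Section 3 no separating set has to be constructed, because the initial segment $\mathbf U$ serves both graphs at once. The hardest case reduces to the conflict between (A) and (C). Including $\mathbf{CH}'_i$ in the choice of $k$ lets symmetry dispose of the extra children. Our conditioning sets may be larger than theirs, but all of them are covered by Definition 4.

The same choice gives the reversed edge of Peters et al. [2014, Proposition 29(i)], which is the graphical core of the later version of the proof.

**Proposition 1** *Let $\mathcal G\neq\mathcal G'$ be DAGs on $\mathbf V$. Suppose that in each of them, whenever $i$ is terminal in $\mathbf U$ and $j\in\mathbf U\setminus\{i\}$,*
$$j\text{ is not a parent of }i\iff X_i\perp\!\!\!\perp X_j\mid X_{\mathbf U\setminus\{i,j\}}.\tag{5}$$
*Then there are nodes $i,k$ with $k\to i$ in $\mathcal G$, $i\to k$ in $\mathcal G'$, and $(\mathbf{PA}_i\cup\mathbf{PA}'_k)\setminus\{i,k\}\subseteq\mathbf{ND}_i\cap\mathbf{ND}'_k$.*

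**Proof.** Choose $i,k,\mathbf U$ as in Section 3. If $k\neq i$, one of the two edges is present. By (4) and (5), so is the other, and (4) gives the inclusion. If $k=i$, then $i$ is a common sink, with the same parents by (5). Deleting it preserves (5) and all parent and descendant relations among the other nodes. The smaller graphs still differ, so induction applies. $\square$

Condition (5) holds under the hypotheses of that earlier proposition: the Markov condition, causal minimality and a strictly positive density [see Peters et al., 2011, Proposition 2]. Our proof of Theorem 1 uses neither this fact nor Proposition 1.

## 5 Conclusion

Multivariate identifiability follows from bivariate identifiability through one choice in a topological order and two comparisons of a pair of variables. As before, applying the theorem to a particular function class requires verifying (1) and (2). Proposition 1 makes the shorter argument available for other model classes whose identifiability proofs start from a reversed edge.

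## Appendix

**Proof of Lemma 1.** Solving the equations recursively expresses each non-descendant of $i$ as a function of noise variables other than $N_i$. Thus $N_i\perp\!\!\!\perp(X_{\mathbf S},X_j)$, and $(X_{\mathbf S},X_j,N_i)$ has distribution
$$\mathbb P^{X_{\mathbf S}}(dx_{\mathbf S})\ \mathbb P^{X_j\mid X_{\mathbf S}=x_{\mathbf S}}(dy)\ \mathbb P^{N_i}(dn).$$
Since $\mathbf{PA}_i\subseteq\mathbf S\cup\{j\}$, the variable $X_i$ is obtained by applying $f_i$ to components of this triple. By Fubini's theorem, the law of (3) is a version of the conditional distribution of $(X_j,X_i)$ given $X_{\mathbf S}$. Any two versions agree almost everywhere. $\square$

The remaining two items concern only the conventions of Section 2.3.

**Proposition 2** *The conclusion of Lemma 1 holds at every $x_{\mathbf S}$ with $p_{\mathbf S}(x_{\mathbf S})>0$ if (i) the variables are discrete, or (ii) the joint density and its marginals are continuous and $f_i$ is continuous in the parent variables.*

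**Proof.** In case (i), each such value has positive probability.

In case (ii), Scheffé's lemma (pointwise convergence of probability densities to a probability density implies $L^1$ convergence) shows that the conditional distributions are continuous in total variation on the open set $O=\{p_{\mathbf S}>0\}$. Let $h:\mathbb R^2\to\mathbb R$ be bounded and continuous. By dominated convergence, so is
$$H(x_{\mathbf S},y):=\mathbb E\,h\big(y,f_i(x_{\mathbf{PA}_i\setminus\{j\}},y,N_i)\big).$$
Hence $\mathbb E[h(X_j,X_i)\mid X_{\mathbf S}=x_{\mathbf S}]$ and $\int H(x_{\mathbf S},y)\,\mathbb P^{X_j\mid X_{\mathbf S}=x_{\mathbf S}}(dy)$ are both continuous on $O$. By Lemma 1 they agree on a dense subset of $O$, and therefore on all of $O$. Such functions $h$ determine a distribution. $\square$

**Example 1** Let $\mathcal F$ consist of the functions $\phi(x)+n$, and let $\mathcal B$ contain only the triple $(x^2+n,\mathcal N(0,1),\mathcal N(0,1))$.

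This set is bivariate identifiable. The variables $X$ and $Y=X^2+N$ are dependent, and $X$ given $Y$ is symmetric about $0$. If $X=\phi(Y)+M$ with $M\perp\!\!\!\perp Y$, then $M$ is symmetric about $-\phi(y)$ for almost every $y$. A distribution has at most one centre of symmetry, so $\phi(Y)$ is almost surely constant. This gives $X\perp\!\!\!\perp Y$, a contradiction.

Now take independent standard Gaussian noise variables and set
$$X_1=N_1,\qquad X_2=N_2,\qquad X_3=X_1^2\,\mathbf 1_{\{X_2=0\}}+X_2^2\,\mathbf 1_{\{X_1=0\}}+N_3 .$$
Both edges of $1\to3\leftarrow2$ satisfy (1), and both satisfy (2) at the value $0$. Yet $X_3=N_3$ almost surely, so the model with the empty graph induces the same distribution. Each reading in Section 2.3 excludes this artefact.
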